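# Computational Limits of Online Setpoint Tracking with Binary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online setpoint tracking with $n$ on/off loads, at most $k$ of which are available in any round. Binary online gradient descent (`bOGD`) rounds a relaxed decision independently, which adds a term linear in time to its regret bound. We determine how far this term can be reduced. Against the round optima, its leading constant is optimal for all algorithms, even when the relaxed optimum never moves. Against the best fixed binary decision, the term can be removed in exponential time. Our main result is that, unless $\mathrm{NP}=\mathrm{RP}$, the smallest factor by which polynomial-time algorithms can multiply it is
$$1-\frac{\gamma}{\sqrt k}+O\!\left(\frac{\log k}{k}\right)\qquad (k\to\infty),$$
where $\gamma\approx1.70$ is an explicit Gaussian constant. The upper bound combines gradient descent on a semidefinite relaxation with a correlated, unbiased rounding step. The lower bound is a family of demand response instances with independent and identically distributed rounds, in which $k$ is fixed and $n$ grows.

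## I. Introduction

In online convex optimization (OCO), each decision is committed before its loss function is known [2]. Lesage-Landry, Taylor, and Callaway [1] extended OCO to binary decisions in order to dispatch thermostatically controlled loads. Their algorithm, `bOGD`, takes a gradient step in $[0,1]^n$ and rounds each coordinate independently. Its regret bound is the sum of a tracking term and a rounding term. The rounding term is linear in the time horizon, and [1] asks for a tighter, asymptotic bound.

In that application, the main loss is the squared gap between a power setpoint and the consumption of the available loads. Availability changes between rounds because of deadbands, lockout, and manual overrides. An aggregator could try to correlate its on/off signals so that their rounding errors cancel, but it must do so before learning which loads will respond.

In this work, we determine how much an efficient aggregator can gain in this way, or in any other way. Suppose that at most $k$ loads are available per round and that the benchmark is the best fixed binary decision. For large $k$, the worst-case rounding term can be reduced by a fraction asymptotic to $\gamma/\sqrt k$. No larger constant than $\gamma$ is possible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

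*Related work.* Sublinear regret is efficiently attainable for submodular losses [4], including dynamic regret when the optima vary slowly [3]. The tracking loss is not submodular [1]. Exponential weights [5] applies to it, but maintains $2^n$ experts.

Our algorithm draws on several existing ideas. Online learning over semidefinite relaxations appears in [6]. Rounding with a clipped Gaussian projection is due to Feige and Langberg [7], and Charikar and Wirth [8] used it to obtain a logarithmic approximation for binary quadratic programs. Raghavendra and Tan [9] shift Gaussian thresholds to preserve marginals.

The closest lower bounds come from discrepancy theory. Charikar, Newman, and Nikolov [10] and Zhang [11] show that balancing problems with a zero-error solution are NP-hard to solve to within some constant fraction of the error of a random signing. They do not identify that fraction. Khot and O'Donnell [12] match the rate of [8] for Max-Cut-Gain under the Unique Games Conjecture. Under the same conjecture, Raghavendra [13] equates approximation thresholds of constraint satisfaction problems with semidefinite integrality gaps, which leaves the gaps to be evaluated.

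For the tracking loss, we show that the fraction tends to one and find its second-order term. Our reduction follows the long-code method [14] and, like [12], exploits the near-Gaussian behavior of linear forms with small coefficients. It starts from the 2-to-1 games theorem [15]–[18] and does not use unique games.

The contributions are as follows.

- We show that the rounding term $L_2\sqrt n\,\tau/2$ in [1, Theorem 1] is optimal for all algorithms, up to a factor $1-1/n$ (Lemma 1).
- For tracking losses and large $k$, we give a polynomial-time algorithm that multiplies the rounding term by $1-\gamma/\sqrt k+O(\log k/k)$, against fixed or slowly varying binary decisions (Theorem 1).
- We prove a matching lower bound assuming $\mathrm{NP}\ne\mathrm{RP}$. The gain remains $O(1/\sqrt k)$ when all loads are identical (Theorem 2).

## II. Setpoint tracking with binary constraints

In round $t=1,\dots,\tau$, the decision maker chooses $\hat x_t\in\{0,1\}^n$. It then observes $(p_t,s_t)$ and incurs the loss $f_t(\hat x_t)$, where
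$$f_t(x)=(s_t-p_t^\top x)^2. \tag{1}$$
The entry $p_t(i)$ is the power of load $i$ if the load is available, and zero otherwise. The setpoint $s_t$ is net of uncontrollable consumption. We assume that $p_t\in[0,1]^n$ has at most $k$ nonzero entries, that $0\le s_t\le\|p_t\|_1$, and that the sequence of losses is fixed in advance.

Rounding $x\in[0,1]^n$ independently increases the expected loss by $\sum_ip_t(i)^2x(i)(1-x(i))$. The cumulative rounding error of `bOGD` is therefore at most
$$W_\tau=\frac14\sum_{t=1}^\tau\|p_t\|_2^2 .$$

Fix $k$. We say that an algorithm has *rounding factor* $\rho\ge0$ if there is a constant $C\geq1$, which may depend on $k$, such that
$$\mathbb E\sum_{t=1}^\tau f_t(\hat x_t)-\min_{b\in\{0,1\}^n}\sum_{t=1}^\tau f_t(b)\le\rho W_\tau+Cn^C\tau^{1-1/C} \tag{2}$$
for all $n$, $\tau$, and loss sequences. Unregularized `bOGD` has factor $1$, and exponential weights has factor $0$. Let $\rho_k$ be the infimum of the factors of randomized algorithms that run in time polynomial in $n$, $\tau$, and the bit length of the data.

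We now describe our algorithm. It works on the convex set
$$\mathcal Y=\left\{Y=\begin{pmatrix}1&m^\top\\ m&X\end{pmatrix}\succeq0:\ \operatorname{diag}X=m\right\}.$$
For $Y\in\mathcal Y$, we have $m\in[0,1]^n$, and $\Sigma=X-mm^\top$ is positive semidefinite with $\Sigma_{ii}=m_i(1-m_i)$. Let $N_t$ be the outer product of the vector $(-s_t,p_t)$ with itself. Then
$$\langle N_t,Y\rangle=(s_t-p_t^\top m)^2+p_t^\top\Sigma p_t. \tag{3}$$
For binary $b$, the outer product $Y(b)$ of $(1,b)$ with itself lies in $\mathcal Y$, and $\langle N_t,Y(b)\rangle=f_t(b)$.

Let $G$ be a standard normal variable, let $\operatorname{clip}$ be the projection onto $[0,1]$, and fix $\alpha\in(0,1)$. For a scalar $m\in(0,1)$, let $\theta(m)$ be the unique number for which
$$y_m=\operatorname{clip}\big(\theta(m)+\alpha\sqrt{m(1-m)}\,G\big)$$
has mean $m$. Set $\theta(0)=0$ and $\theta(1)=1$.

**Algorithm 1** (gradient descent with correlated rounding). Choose $Y_1\in\mathcal Y$ and set $\eta=2n/(k^2\sqrt\tau)$. For $t=1,\dots,\tau$:

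1. Read $m$ and $\Sigma$ from $Y_t$, and draw $g\sim\mathrm N(0,\Sigma)$.
2. Given $g$, turn on each load $i$ independently with probability $\operatorname{clip}(\theta(m_i)+\alpha g_i)$.
3. Observe $(p_t,s_t)$, and let $Y_{t+1}$ be the Frobenius projection of $Y_t-\eta N_t$ onto $\mathcal Y$.

We analyze the algorithm in exact arithmetic. The projection is a convex program, and $\theta$ can be found by bisection. Performing these steps and the sampling to inverse-polynomial accuracy takes polynomial time and adds at most $1$ to the regret bound.

## III. Regret analysis

We begin with the benchmark of [1]. There, the dynamic regret $\mathtt R_\tau$ compares $\hat x_t$ with the binary optimum of round $t$. It is bounded in terms of the cumulative variation $V_\tau$ of the relaxed optima. The following elementary examples show that this benchmark leaves no room for improvement.

**Lemma 1.** *Consider any algorithm, efficient or not, and any horizon $\tau$.*

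*(i) For all $L_2,\epsilon>0$, there are differentiable, convex, $L_2$-Lipschitz losses on $[0,1]^n$ with a common unique minimizer, so that $V_\tau=0$, and*
$$\mathbb E[\mathtt R_\tau]\ge\left(\Big(1-\frac1n\Big)\frac{L_2\sqrt n}{2}-\epsilon\right)\tau .$$

*(ii) For even $k\le n$, there are losses of the form (1) with a common relaxed minimizer, $W_\tau=k\tau/4$, and $\mathbb E[\mathtt R_\tau]\ge\big(1-\frac{k-1}{n-1}\big)W_\tau$.*

Lemma 1 is proved in Appendix A. It motivates the weaker benchmark in (2), for which the only obstacle is computation.

To bound the rounding error of Algorithm 1, define the clipping error $e_m=y_m-m-\alpha\sqrt{m(1-m)}\,G$ and
$$\rho(k,\alpha)=4\sup_{0\le m\le1}\left\{\mathbb E[y_m(1-y_m)]+\frac{k\,\mathbb E[e_m^2]}{1-\alpha^2}\right\}. \tag{4}$$

**Lemma 2.** *In every round of Algorithm 1,*
$$\mathbb E f_t(\hat x_t)\le\langle N_t,Y_t\rangle+\rho(k,\alpha)\|p_t\|_2^2/4 .$$

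See Appendix B for the proof. The asymptotics of (4) involve the functions
$$\psi(r)=\mathbb E(G+r)_+,\quad\lambda(r)=\mathbb E(G-r)_+,\quad\nu(r)=\operatorname{Var}\,(G-r)_+,\quad q(r)=\Pr(G>r),$$
where $z_+=\max\{z,0\}$. Define
$$M=\sup_{r\in\mathbb R}\psi(r)^2\nu(r),\qquad\gamma=\frac1{2\sqrt M}. \tag{5}$$

**Lemma 3.** *The supremum in (5) is attained at some $r^\star>0$, and $q(r^\star)=2\nu(r^\star)$.*

Appendix C contains the proof. Numerically, $r^\star\approx0.71$, $M\approx0.086$, and $\gamma\approx1.70$. No proof relies on these values. From here on, $O(\cdot)$ hides absolute constants, and "large $k$" means larger than an absolute constant.

**Theorem 1 (upper bound).** *Let $b_1,\dots,b_\tau\in\{0,1\}^n$ and $P_\tau=\sum_{t<\tau}\|b_{t+1}-b_t\|_2$. In the setting of Section II, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^\tau\big(f_t(\hat x_t)-f_t(b_t)\big)\le\rho(k,\alpha)W_\tau+8k^2(n+\sqrt nP_\tau)\sqrt\tau .$$
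*For large $k$, there is an $\alpha$ with $\rho(k,\alpha)\le1-\gamma/\sqrt k+O(\log k/k)$.*

Theorem 1 is proved in Appendix D. The rate has a simple explanation. The correlation removes a fraction $\alpha^2$ of the rounding variance. However, a load with $m_i\approx\alpha^2$ cannot follow its Gaussian signal without a clipping error of order $\alpha^2$. Up to $k$ of these errors can add coherently, which forces $k\alpha^4=O(1)$.

This looks like a weakness of one particular rounding rule. Our main result shows that every efficient algorithm faces the same limit, with the same constant.

**Theorem 2 (lower bound).** *Suppose that $\mathrm{NP}\ne\mathrm{RP}$. For large $k$,*
$$\rho_k\ge1-\frac\gamma{\sqrt k}-O\!\left(\frac1k\right).$$
*If (2) is required only for identical loads, i.e., for $p_t\in\{0,1\}^n$, the bound holds with $\sqrt3\,\gamma$ in place of $\gamma$.*

We prove Theorem 2 in Section IV.

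**Corollary 1.** *If $\mathrm{NP}\ne\mathrm{RP}$, then $\rho_k=1-\gamma/\sqrt k+O(\log k/k)$ as $k\to\infty$. In particular, no constant $\rho<1$ is attainable in polynomial time for every $k$.*

*Proof.* Apply Theorem 1 with $P_\tau=0$, and combine it with Theorem 2. $\blacksquare$

The loss in [1] also contains sparsity and temperature regularizers. Both are sums of functions of one coordinate, so they are affine on $\{0,1\}^n$. Because Algorithm 1 is unbiased, they can be included as linear functions of $Y$ with no additional rounding error.

## IV. A hard demand response instance

### A. Setup

A *2-to-1 game* consists of a bipartite multigraph on $U\cup V$ and, for each edge $e=(u,v)$, a map $\pi_e:[2R]\to[R]$ under which every element has two preimages. A labeling assigns $a_u\in[2R]$ to each $u\in U$ and $a_v\in[R]$ to each $v\in V$. It satisfies $e$ if $\pi_e(a_u)=a_v$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. Edges may carry rational weights. A random $v\in V$ always means the endpoint of a random edge.

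**The 2-to-1 games theorem** [15]–[18]. *For every $\delta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

We convert a game into a distribution over rounds.

*Parameters.* Let $k$ be large, and let $\ell,d$ be integers with
$$3\gamma\sqrt k\le\ell\le d,\qquad k/4\le d\le k-2\ell .$$
Write $\psi,\lambda,\nu$ for the values of these functions at $r^\star$, and set
$$\mu=\left\lceil\frac{\sqrt d}{\gamma\psi^2}\right\rceil^{-1},\quad w=\frac\mu{\psi^2},\quad c=\frac{\mu\lambda}\psi,\quad\varepsilon=\frac{150\gamma}{\sqrt k},\quad\Lambda=\frac{1+\mu}{2\mu\nu(1-\varepsilon)},\quad\beta=\frac\Lambda{2\ell}.$$
Let $j$ be the largest multiple of $2/\mu$ with $3j\le k$. The numbers $\mu,w,c,\varepsilon$ are $O(k^{-1/2})$. Since $4\gamma^2\psi^2\nu=1$,
$$w=\frac\gamma{\sqrt d}+O(1/k),\qquad\Lambda=2\gamma\sqrt d+O(1),\qquad3j=k-O(\sqrt k). \tag{6}$$
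In particular, $\Lambda\le3\gamma\sqrt k$, so that $\beta\le1/2$ and $\Lambda/\varepsilon\le k/50$. Let $\mathcal P$ be the distribution on $\{\pm1\}$ with mean $\mu$.

*Loads.* The loads are grouped into banks of $k^5$ loads each. There is

- a *main bank* for each $(v,\xi)\in V\times\{\pm1\}^R$;
- a *slack bank* for each $(v,A)\in V\times\{0,1\}^R$;
- a *witness bank* for each $(u,\zeta)\in U\times\{\pm1\}^{2R}$.

To *call* a bank is to make one of its loads available, chosen uniformly and independently of the other calls. A called load has power $1$ unless stated otherwise.

*Rounds.* Each round starts by drawing a random edge $e=(u,v)$. There are three types of round. All choices indexed by $a\in[R]$ are independent across $a$.

1. *Balance round*, with weight $\omega_1=4(1-\beta)/(3j)$. Draw $\xi\sim\mathcal P^R$. For each $a$, draw $(\xi^1_a,\dots,\xi^{2j}_a)$ uniformly among the sign vectors with sum $j(3\mu-\xi_a)$. Such vectors exist because $j$ and $j\mu$ are even and $\mu\le1/3$. Call $(v,\xi)$ $j$ times, and call each $(v,\xi^i)$ once. The setpoint is $3j(1+\mu)/2$.

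2. *Slack round*, with weight $\omega_2=\Lambda/\ell^2$. Draw $A_a\sim\mathrm{Bernoulli}(\mu)$. If $A_a=1$, set $\xi_a=\xi'_a=1$. Otherwise, let $\xi_a$ be a uniform sign and set $\xi'_a=-\xi_a$. Call $(v,\xi)$ and $(v,\xi')$ $\ell$ times each. Call the slack bank $(v,A)$ $d$ times, with power $\ell/d$. The setpoint is $\ell(2+c)$.

3. *Consistency round*, with weight $\omega_3=16/j^2$. Draw $\xi\sim\mathcal P^R$. Draw $\zeta^1,\dots,\zeta^{2j}$ independently given $\xi$, as follows. For each $a$, a uniformly chosen coordinate in $\pi_e^{-1}(a)$ is set to $\xi_a$, and the other is drawn from $\mathcal P$. Call $(v,\xi)$ $j$ times, and call each $(u,\zeta^i)$ once. The setpoint is $j(3-\mu)/2$.

Each round makes at most $k$ calls, and its setpoint lies between zero and the total called power. Every sign vector above has independent coordinates with law $\mathcal P$.

The three types play different roles. Balance rounds force the state of the main banks to be nearly linear in $\xi$. If the game has small value, consistency rounds penalize large coefficients, so the linear part is nearly Gaussian. Slack rounds then penalize one tail of this Gaussian, because the slack loads cannot consume more than their total power. This reproduces the clipping error of Algorithm 1.

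### B. Analysis

Let $\mathbb E_i$ denote the expectation over a round of type $i$. For $x\in\{0,1\}^n$, define
$$Q(x)=\sum_{i=1}^3\omega_i\,\mathbb E_i(s-p^\top x)^2,\qquad Z=\frac14\sum_{i=1}^3\omega_i\,\mathbb E_i\|p\|_2^2 .$$
For now, we count repeated calls of one load as distinct loads in the same state. Then
$$Z=(1-\beta)+\Big(\beta+\frac\Lambda{4d}\Big)+\frac{12}j=1+\frac\gamma{2\sqrt d}+O(1/k). \tag{7}$$

**Lemma 4.** *If the game has value at least $1-1/k$, then $\min_xQ(x)\le\Lambda c^2+O(1/k)$.*

**Lemma 5.** *There is a $\delta\in(0,1/k]$, depending only on $k$ and $d$, such that every game of value at most $\delta$ gives*
$$\min_xQ(x)\ge\Lambda c^2+1-\frac\gamma{2\sqrt d}-O(1/k).$$

These lemmas are proved in Appendices E and F.

*Proof of Theorem 2.* We first make two small changes to the instance.

- If a load is called twice, we replace the round by $p=0$, $s=0$. This has probability at most $k^{-3}$. All losses are at most $k^2$ and $\omega_1+\omega_2+\omega_3\le1$, so $Q$ changes by at most $1/k$. The quantity $Z$ does not increase.
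- We replace $c$ and the weights by rational numbers close enough to change $Q$ and $Z$ by at most $1/k$.

Take $\delta$ from Lemma 5 and $R$ from the 2-to-1 games theorem. For fixed $k$, the instance has polynomial size, and $Q(x)$ can be evaluated in polynomial time.

By (7) and Lemmas 4 and 5, there are rational constants $Q_0,\Delta,\bar Z$ with the following properties. Games of value at least $1-\delta$ give $\min Q\le Q_0$. Games of value at most $\delta$ give $\min Q\ge Q_0+\Delta$. Finally, $Z\le\bar Z$ and
$$\Delta/\bar Z\ge1-\gamma/\sqrt d-O(1/k).$$

Suppose that a polynomial-time algorithm has factor $\rho<\Delta/\bar Z$. Run it on independent rounds, choosing each type with probability proportional to its weight. Since $\hat x_t$ is independent of round $t$, averaging (2) gives
$$\frac1\tau\sum_{t=1}^\tau\mathbb E\big[Q(\hat x_t)-\min Q\big]\le\rho\bar Z+Cn^C\tau^{-1/C}.$$
For some $\tau$ polynomial in $n$, the right-hand side is at most a constant $\Delta'<\Delta$. By Markov's inequality, a uniformly chosen iterate satisfies $Q(\hat x_t)<\min Q+\Delta$ with probability at least $1-\Delta'/\Delta$.

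Accept the game if this iterate has $Q(\hat x_t)<Q_0+\Delta$. A game of value at least $1-\delta$ is accepted with probability bounded away from zero. A game of value at most $\delta$ is never accepted. Repeating the test gives $\mathrm{NP}=\mathrm{RP}$.

The first claim follows by taking $\ell=\lceil3\gamma\sqrt k\rceil$ and $d=k-2\ell$, for which $d^{-1/2}=k^{-1/2}+O(1/k)$. The second follows by taking $\ell=d=\lfloor k/3\rfloor$, for which every power is $1$. $\blacksquare$

## V. Conclusion

Under the benchmark of [1], the linear rounding term of `bOGD` is unavoidable. For setpoint tracking against a fixed binary decision, it is avoidable in principle. Unless $\mathrm{NP}=\mathrm{RP}$, however, the largest fraction of it that efficient algorithms can remove is $(\gamma+o(1))/\sqrt k$. Independent rounding is thus nearly optimal in the worst case when $k$ is large.

These results are asymptotic in $k$, the hard instances have $n$ much larger than $k$, and availability does not depend on past decisions. For identical loads, our bounds place the second-order constant between $\gamma$ and $\sqrt3\,\gamma$. Its exact value remains open.

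## Appendix

For a random variable $X$, we write $\|X\|=(\mathbb EX^2)^{1/2}$.

### A. Proof of Lemma 1

In both parts, the losses are drawn independently across rounds. Averaging then yields a fixed sequence with the same bound.

(i) Let $o=\frac12\mathbf 1$, let $b_t$ be a uniform vertex of the cube, and let $S_t$ be the segment from $o$ to $b_t$. For small $\epsilon'>0$, set
$$f_t(x)=(L_2-\epsilon')\sqrt{\operatorname{dist}(x,S_t)^2+\epsilon'^2}+\frac{\epsilon'}{\sqrt n}\|x-o\|_2^2 .$$
This function is convex, differentiable, and $L_2$-Lipschitz on the cube. Its unique minimizer is $o$, and its last term is constant on the vertices.

Let $\chi$ be the cosine of the angle between $\hat x_t-o$ and $b_t-o$. Then $\mathbb E\chi^2=1/n$, and
$$\operatorname{dist}(\hat x_t,S_t)\ge\tfrac{\sqrt n}2\sqrt{1-\chi^2}\ge\tfrac{\sqrt n}2(1-\chi^2).$$
Hence $\mathbb E[f_t(\hat x_t)-f_t(b_t)]\ge(L_2-\epsilon')\big(\frac{\sqrt n}2(1-\frac1n)-\epsilon'\big)$. A small enough $\epsilon'$ gives the claim.

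(ii) Let $p_t$ be the indicator of a uniform $k$-subset, and let $s_t=k/2$. The loss vanishes at $o$ and at some binary point. For fixed $z=2\hat x_t-\mathbf 1$,
$$4\,\mathbb Ef_t(\hat x_t)=k+\frac{k(k-1)}{n(n-1)}\big((\mathbf 1^\top z)^2-n\big)\ge k\Big(1-\frac{k-1}{n-1}\Big).\qquad\blacksquare$$

### B. Proof of Lemma 2

We drop the index $t$. Let $y(i)=\operatorname{clip}(\theta(m_i)+\alpha g_i)$ and $e=y-m-\alpha g$. The pair $(y(i),e(i))$ has the law of $(y_{m_i},e_{m_i})$. Thus $\mathbb E\hat x=m$, and conditioning on $g$ gives
$$\mathbb Ef(\hat x)=(s-p^\top m)^2+\mathbb E(\alpha p^\top g+p^\top e)^2+\sum_ip(i)^2\,\mathbb E[y(i)(1-y(i))].$$
Two applications of the Cauchy–Schwarz inequality yield
$$(\alpha p^\top g+p^\top e)^2\le(p^\top g)^2+\frac{(p^\top e)^2}{1-\alpha^2}\le(p^\top g)^2+\frac k{1-\alpha^2}\sum_ip(i)^2e(i)^2 .$$
Since $\mathbb E(p^\top g)^2=p^\top\Sigma p$, the claim follows from (3) and (4). $\blacksquare$

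### C. Proof of Lemma 3

We have $\psi-\lambda=r$, $\psi'=1-q$, and $\lambda'=-q$. Gaussian integration by parts gives $\mathbb E(G-r)_+^2=q-r\lambda$, so $\nu=q-\psi\lambda$. Differentiating $\nu=\mathbb E(G-r)_+^2-\lambda^2$ gives $\nu'=-2\lambda(1-q)$. Therefore
$$(\psi^2\nu)'=2\psi(1-q)(q-2\psi\lambda).$$
Moreover,
$$0<\operatorname{Var}|G-r|=1+r^2-(\psi+\lambda)^2=1-4\psi\lambda .$$
For $r\le0$, it follows that $q\ge1/2>2\psi\lambda$, so the derivative is positive. Also, $\psi^2\nu\to0$ as $r\to\infty$. The maximum is thus attained at some $r^\star>0$. At that point $q=2\psi\lambda$, and hence $\nu=q/2$. $\blacksquare$

### D. Proof of Theorem 1

*Regret.* Every $Y\in\mathcal Y$ has $\|Y\|_F\le\operatorname{tr}Y\le2n$, and $\|N_t\|_F\le2k^2$. Let $B_t=Y(b_t)$. As in [2], nonexpansiveness of the projection gives
$$\langle N_t,Y_t-B_t\rangle\le\frac{\|Y_t-B_t\|_F^2-\|Y_{t+1}-B_t\|_F^2}{2\eta}+2\eta k^4 .$$
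Because $\|B_{t+1}-B_t\|_F\le3\sqrt n\,\|b_{t+1}-b_t\|_2$, we also have
$$\|Y_{t+1}-B_{t+1}\|_F^2-\|Y_{t+1}-B_t\|_F^2\le24n^{3/2}\|b_{t+1}-b_t\|_2 .$$
Summing over $t$,
$$\sum_t\langle N_t,Y_t-B_t\rangle\le\frac{16n^2+24n^{3/2}P_\tau}{2\eta}+2\eta k^4\tau\le8k^2(n+\sqrt nP_\tau)\sqrt\tau .$$
Lemma 2 now gives the regret bound.

*Rounding factor.* For large $k$, take
$$\alpha^2=\frac\gamma{\sqrt k}(1-\delta_k),\qquad\delta_k=\frac{65\gamma\ln k}{\sqrt k}.$$
By symmetry, it suffices to consider $0<m\le1/2$ in (4). Then $\theta=\theta(m)\le1/2$. Put $\sigma=\alpha\sqrt{m(1-m)}\le\alpha/2$ and $r=\theta/\sigma$. We can write
$$y_m=\theta+\sigma G+T_0-T_1,\qquad T_0=(-\theta-\sigma G)_+,\quad T_1=(\theta+\sigma G-1)_+ .$$
Thus $e_m=(T_0-\mathbb ET_0)-(T_1-\mathbb ET_1)$. We use the tail bound $\|(G-z)_+\|\le\exp(-z^2/4)$, valid for $z\ge0$. It gives
$$\|T_1\|\le\sigma\exp\big(-1/(4\alpha^2)\big)\le\sigma/k .$$
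Also, $m\le\mathbb E(\theta+\sigma G)_+=\sigma\psi(r)$ and $\sigma^2\le\alpha^2m$. Together, these imply
$$\sigma\le\alpha^2\psi(r),\qquad\psi(r)\ge\sqrt m/\alpha. \tag{8}$$

Suppose first that $m\le16\alpha^2\ln k$. By (8), $\operatorname{Var}T_0=\sigma^2\nu(r)\le M\alpha^4$. Hence
$$\|e_m\|\le\sqrt M\alpha^2+\frac1k=\frac{1-\delta_k}{2\sqrt k}+\frac1k .$$
Since $\mathbb E[y_m(1-y_m)]\le m$, four times the expression in braces in (4) is at most
$$\frac{64\gamma\ln k}{\sqrt k}+1-\delta_k+O(k^{-1/2}),$$
which is at most $1-\alpha^2$ for large $k$.

Suppose next that $m>16\alpha^2\ln k$. By (8) and the inequality $\psi(r)\le r_++1$, we have $r\ge2\sqrt{\ln k}$. Thus $\|T_0\|\le\sigma/k$ and $\|e_m\|\le2\sigma/k$. It follows that $\operatorname{Var}y_m\ge\sigma^2(1-4/k)$, and
$$\mathbb E[y_m(1-y_m)]=m(1-m)-\operatorname{Var}y_m\le\tfrac14\big(1-\alpha^2+4\alpha^2/k\big).$$
The second term in the braces is $O(1/k)$.

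Combining the two cases, $\rho(k,\alpha)\le1-\alpha^2+O(1/k)=1-\gamma/\sqrt k+O(\log k/k)$. $\blacksquare$

### E. Proof of Lemma 4

Take an optimal labeling, and give all loads of a bank the same state. Turn on the main bank $(v,\xi)$ if $\xi_{a_v}=1$, the slack bank $(v,A)$ if $A_{a_v}=0$, and the witness bank $(u,\zeta)$ if $\zeta_{a_u}=-1$. All other banks are off.

In a balance round, the $3j$ called sign vectors sum to $3j\mu$ in coordinate $a_v$. The consumption is $3j(1+\mu)/2$, and the loss is zero.

In a slack round, the main loads consume $\ell(1+A_{a_v})$ and the slack loads consume $\ell(1-A_{a_v})$. The loss is $\ell^2c^2$, which contributes $\Lambda c^2$ to $Q$.

In a consistency round on a satisfied edge, $\mathbb E[\zeta^i_{a_u}\mid\xi]=(\xi_{a_v}+\mu)/2$. Given $\xi$, the mean consumption is therefore
$$\frac{j(1+\xi_{a_v})}2+j\Big(1-\frac{\xi_{a_v}+\mu}2\Big)=\frac{j(3-\mu)}2,$$
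which equals the setpoint. The conditional variance is that of a sum of $2j$ independent bits, so it is at most $j/2$. On any other edge, the loss is at most $9j^2$. These rounds contribute at most $8/j+144/k=O(1/k)$. $\blacksquare$

### F. Proof of Lemma 5

*Step 1: two Gaussian estimates.* For $y\ge0$, define
$$J(y)=\mathbb E\big(\sqrt{\mu y}\,G-(\mu-c)\big)_+^2 .$$
We have $\mu-c=\mu r^\star/\psi$, which is positive by Lemma 3. Gaussian integration by parts gives $J'(y)=\mu\,q\big((\mu-c)/\sqrt{\mu y}\big)$. This is increasing in $y$, so $J$ is convex.

At $y=w$, we have $\sqrt{\mu w}=\mu/\psi$. Using Lemma 3 again,
$$J(w)=\frac{\mu^2}{\psi^2}(\nu+\lambda^2)=\mu\nu w+c^2,\qquad J'(w)=\mu\,q(r^\star)=2\mu\nu .$$
The tangent at $w$ gives $J(y)\ge c^2+2\mu\nu(y-w/2)$. By the definition of $\Lambda$,
$$\Lambda(1-\varepsilon)J(y)\ge\Lambda(1-\varepsilon)c^2+(1+\mu)(y-w/2)\qquad\text{for all }y\ge0. \tag{9}$$

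Next, there is a $\kappa\in(0,1]$, depending only on $k$ and $d$, with the following property. For every finite family of reals with $|z_a|\le\kappa$ and $\sum_az_a^2\le2$, and independent $A_a\sim\mathrm{Bernoulli}(\mu)$,
$$\mathbb E\Big(c-\mu-\sum_az_a(A_a-\mu)\Big)_+^2\ge J\Big((1-\mu)\sum_az_a^2\Big)-k^{-2}. \tag{10}$$
If not, there is a sequence of violating families with $\max_a|z_a|\to0$ along which $(1-\mu)\sum_az_a^2$ converges to some $y$. By Lindeberg's theorem, or by Chebyshev's inequality if $y=0$, the sums $\sum_az_a(A_a-\mu)$ converge in law to $\mathrm N(0,\mu y)$. Their fourth moments are bounded, so the left-hand side of (10) converges to $J(y)$. Since $J$ is continuous, this is a contradiction.

We set $\delta=\kappa^2/k$.

*Step 2: notation.* Fix $x\in\{0,1\}^n$, and give each load the sign $2x(i)-1$. Let $F_v(\xi)$ and $H_u(\zeta)$ be the average signs in the corresponding main and witness banks. Once the banks of a round are chosen, the signs of the called loads are independent and have these means.

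Under $\mathcal P^R$, the products $\prod_{a\in S}(\xi_a-\mu)$ for $S\subseteq[R]$ form an orthogonal basis. We call $|S|$ the degree. Write
$$F_v(\xi)=\mu+\sum_a\hat F_v(a)(\xi_a-\mu)+F_v^\circ(\xi),\qquad D_v=\|F_v^\circ\|^2,$$
where $F_v^\circ$ has no component of degree one. By orthogonality,
$$\|F_v\|^2\le2\mu^2+2D_v+(1-\mu^2)\sum_a\hat F_v(a)^2. \tag{11}$$
Likewise, let $\hat H_u(a')$ be the coefficient of $\zeta_{a'}-\mu$ in $H_u$. Both $\sum_a\hat F_v(a)^2$ and $\sum_{a'}\hat H_u(a')^2$ are at most $1/(1-\mu^2)\le2$. Define
$$h_v(a)=\mathbb E\Big[\sum_{a'\in\pi_e^{-1}(a)}\hat H_u(a')\ \Big|\ v\Big],$$
where the expectation is over the random edge $e=(u,v)$. Call $v$ *good* if $\max_a|h_v(a)|\le\kappa/2$.

*Step 3: most vertices are good.* Label each $v$ by a maximizer $a_v$ of $|h_v|$. Label each $u$ at random, choosing $a'$ with probability at least $\hat H_u(a')^2/2$. Since the game has value at most $\delta$, the Cauchy–Schwarz and Jensen inequalities give
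$$\delta\ge\frac12\,\mathbb E\sum_{a'\in\pi_e^{-1}(a_v)}\hat H_u(a')^2\ge\frac14\,\mathbb E\,h_v(a_v)^2 .$$
By Markov's inequality, $v$ fails to be good with probability at most $16\delta/\kappa^2=16/k$.

We now fix a good $v$ and drop it from the notation. Let $Q_i$ be $\omega_i$ times the expected loss in a round of type $i$, conditional on $v$. Set
$$I=\{a:|\hat F(a)|\le\kappa\},\qquad y=(1-\mu)\sum_{a\in I}\hat F(a)^2 .$$

*Step 4: balance rounds.* The tracking error $p^\top x-s$ is half the difference between the sum of the called signs and $3j\mu$. Given the banks, we split the loss into its variance and its squared mean. The variance averages to $\frac{3j}4(1-\|F\|^2)$. By Jensen's inequality conditional on $\xi$, the squared mean averages to at least
$$\frac{j^2}4\|F+2\mathcal TF-3\mu\|^2,\qquad\text{where }\mathcal TF(\xi)=\mathbb E[F(\xi^1)\mid\xi].$$

The coordinates are independent, and $\mathbb E[\xi^1_a-\mu\mid\xi]=-(\xi_a-\mu)/2$. Hence $\mathrm{Id}+2\mathcal T$ multiplies the component of degree $i$ by $1+2(-1/2)^i$. This multiplier is $3$ for $i=0$, zero for $i=1$, and at least $3/4$ otherwise. Thus $F+2\mathcal TF-3\mu=(\mathrm{Id}+2\mathcal T)F^\circ$ has squared norm at least $9D/16$. By (6) and $\beta\le1/2$,
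$$Q_1\ge(1-\beta)\Big(1-\|F\|^2+\frac{3j}{16}D\Big)\ge(1-\beta)(1-\|F\|^2)+\frac k{40}D. \tag{12}$$

*Step 5: slack rounds.* Given the banks, the main loads contribute a variance that averages to $\frac\ell2(1-\|F\|^2)$. The slack loads consume at most $\ell$. The setpoint minus the conditional mean consumption is therefore at least $\ell\big(c-\frac12(F(\xi)+F(\xi'))\big)$. The function $z\mapsto z_+^2$ is nondecreasing and convex, and $\xi$ and $\xi'$ have the same law given $A$. Hence
$$Q_2\ge\beta(1-\|F\|^2)+\Lambda\,\mathbb E\big(c-\mathbb E[F(\xi)\mid A]\big)_+^2 .$$

Since $\mathbb E[\xi_a\mid A]=A_a$,
$$\mathbb E[F(\xi)\mid A]=\mu+\sum_a\hat F(a)(A_a-\mu)+K,$$
where $K=\mathbb E[F^\circ(\xi)\mid A]$ satisfies $\|K\|^2\le D$.

We remove $K$ using $(z-K)_+^2\ge(1-\varepsilon)z_+^2-K^2/\varepsilon$, which follows from $z_+\le(z-K)_++|K|$. The terms with $a\notin I$ have mean zero and are independent of the other terms, so Jensen's inequality lets us remove them as well. Applying (10) to what remains, and recalling that $\Lambda/\varepsilon\le k/50$, we obtain
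$$Q_2\ge\beta(1-\|F\|^2)+\Lambda(1-\varepsilon)J(y)-\frac k{50}D-\Lambda k^{-2}. \tag{13}$$

*Step 6: consistency rounds.* Let $\bar H(\xi)=\mathbb E[H_u(\zeta^1)\mid v,\xi]$. Given $\xi$, the mean tracking error is $\frac j2(F+2\bar H+\mu)(\xi)$. Jensen's inequality gives $Q_3\ge4\|F+2\bar H+\mu\|^2$.

For a fixed edge, the pair $(\xi,\zeta^1)$ can also be sampled by drawing $\zeta^1\sim\mathcal P^{2R}$ and copying each $\xi_a$ from a uniform coordinate in $\pi_e^{-1}(a)$. Hence
$$\mathbb E[\xi_a-\mu\mid e,\zeta^1]=\frac12\sum_{a'\in\pi_e^{-1}(a)}(\zeta^1_{a'}-\mu).$$
It follows that the coefficient of $\xi_a-\mu$ in $2\bar H$ is $h(a)$. Because $v$ is good, $|h(a)|\le|\hat F(a)|/2$ for $a\notin I$. Therefore
$$Q_3\ge4(1-\mu^2)\sum_a\big(\hat F(a)+h(a)\big)^2\ge(1-\mu^2)\sum_{a\notin I}\hat F(a)^2. \tag{14}$$

*Step 7: summation.* Add (12)–(14) and apply (11). The coefficients outside $I$ cancel. The coefficient of $D$ is $k/40-k/50-2$, which is nonnegative for large $k$. Using (9) for the second inequality,
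$$\begin{aligned}Q_1+Q_2+Q_3&\ge1-2\mu^2-(1+\mu)y+\Lambda(1-\varepsilon)J(y)-\Lambda k^{-2}\\&\ge1+\Lambda(1-\varepsilon)c^2-(1+\mu)\frac w2-O(1/k)\\&=1+\Lambda c^2-\frac\gamma{2\sqrt d}-O(1/k).\end{aligned}$$
The last line uses (6), $\varepsilon\Lambda c^2=O(1/k)$, and $\mu w=O(1/k)$.

This bound is at most $2$ and holds for every good $v$. The other vertices have total probability at most $16/k$ and contribute nonnegative loss. Averaging over $v$ proves the lemma. $\blacksquare$
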